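\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\diamond$\medskip}

\title{Deterministic Strategy Proof Mechanisms with a Constant
Approximation Ratio for Two Facilities on a Line with Tight Capacity Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without capacity limits, a deterministic and strategy proof mechanism for
two facilities on a line must lose a factor linear in the number of agents
in the total distance. The same has been claimed for capacitated facilities,
where the mechanism also assigns the agents. We show that this claim is
false. For two identical facilities with no spare capacity, we give a
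deterministic and strategy proof mechanism with approximation ratio at most
42, however many agents there are. More generally, suppose the smaller of two
facilities has capacity $c$ and the spare capacity is $s<c$. We achieve a
ratio of $O(c/(c-s))$, whatever the size of the larger facility. In
particular, with no spare capacity, one constant bounds the ratio for all
pairs of capacities. Our mechanisms are not anonymous, and a known lower
bound shows that this cannot be avoided.
\end{abstract}

\section{Introduction}

A basic question in facility location is how much welfare we give up by
insisting that agents have no reason to misreport where they are
\cite{pt}. For one facility on a line we give up nothing. For two, every
deterministic and strategy proof mechanism has an approximation ratio for the
total distance that is linear in the number of agents $n$ \cite{lu,ft}.
Constant ratios have been obtained by randomizing \cite{lu}, or by weakening
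strategy proofness and letting facilities leave the line \cite{fhp}.

Walsh \cite{walsh} observed that capacity limits can improve welfare
guarantees. With two identical facilities and no spare capacity, the ratio
falls from $n-2$ to $n/2-1$ \cite{aziz}. He also argued that the improvement
stops there, stating linear lower bounds for all deterministic mechanisms with
identical, spare and unequal capacities. Auricchio, Wang and Zhang \cite{awz}
later proved a linear lower bound for anonymous mechanisms, but only a bound
of 3 for deterministic mechanisms in general.

We show that the right answer is a constant. For two facilities on a line
with no spare capacity, there is a deterministic and strategy proof mechanism
with ratio at most 42 if the facilities are identical
(Theorem~\ref{identical}), and with ratio $O(1)$ whatever their capacities
(Theorem~\ref{main}). The ratio remains constant while the spare capacity is
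at most a fixed fraction, less than one, of the smaller capacity. This
refutes the three linear lower bounds in \cite{walsh}. It also closes the gap
left in \cite{awz} for two identical facilities, up to a constant factor.

The facilities are placed at order statistics of the reports, as in
\cite{moulin,sui}. The hard part is to decide who must go to the wrong
facility when the right one is full. Such an agent may be able to shift a
facility slightly, make other agents change their minds, and so free a place
for herself. We deal with this in two steps. A committee of agents determines
the locations and is assigned so as to meet only a loose quota. The other
agents have no say in the locations, and fill the remaining places by serial
dictatorship. Serial dictatorship has been used with capacities before
\cite{cara,walsh}. Setting agents aside to absorb an imbalance resembles the
use of a sink agent to balance a budget \cite{faltings}.

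\section{Formal Background}

There are $n\geq 2$ agents on the real line, and two facilities with
capacities $1\leq c\leq C$ where $c+C\geq n$. A mechanism maps a profile of
reports to a location for each facility and an assignment of the agents that
respects the capacities. An agent's cost is the distance from her true
location to the facility she is assigned. This is the model of
\cite{aziz,walsh,awz}. A mechanism is {\em strategy proof} if no agent can
ever lower her cost by misreporting. It has {\em ratio} at most $\rho$ if the
total distance is always at most $\rho V$, where $V$ is the optimal total
distance. All our mechanisms are deterministic, and $O(\cdot)$ hides only
absolute constants.

We suppose $C\leq n-1$, since cutting a capacity down to $n-1$ does not
change $V$. We write
\[ r=n-C \qquad\text{and}\qquad g=n-2c. \]
Thus $1\leq r\leq c$, the spare capacity is $c-r$, and each facility must
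serve at least $r$ agents. By uncrossing assignments, there is an optimal
solution in which one facility serves a prefix of the agents in left to right
order and the other serves the rest. We fix such a solution and call these two
sets the {\em blocks}. Each block has at least $r$ agents, and the smaller has
at most $c$. The words ``left'' and ``right'' include equality unless we say
``strictly''.

An agent {\em prefers} the nearer facility, with ties broken as stated later.
She is {\em displaced} if she is assigned to the other one. This adds at most
the distance between the facilities to her cost. We use three standard tools.

\begin{proposition}\label{quantile}
Suppose serving a set of agents $T$ from a point $o$ costs $W$, and a point
$p$ has at least $t>0$ agents of $T$ on each side. Then $|p-o|\leq W/t$, and
serving $T$ from $p$ costs at most $\max(1,|T|/t-1)\,W$.
\end{proposition}
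\myproof
At least $t$ agents travel past $p$ to reach $o$, so $t|p-o|\leq W$. Moving
the facility to $p$ saves each of them $|p-o|$, and costs each other agent at
most $|p-o|$. The cost therefore rises by at most $(|T|-2t)|p-o|$.
\myqed

A {\em site} is a point defined as a function of the profile. It is
{\em safe} for an agent if no misreport of hers brings it nearer to her true
location. A site built from the reports using $\min$ and $\max$, such as an
order statistic, is safe for everyone. This is because, as a function of one
report, it is the projection of that report onto an interval.

\begin{proposition}\label{menu}
Suppose each agent has a non-empty {\em menu} of sites that are safe for her,
that which sites are on her menu does not depend on her report, and that she
is served at a site on her menu nearest to her report. Then the mechanism is
strategy proof.
\end{proposition}
\myproof
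A site that serves her when she misreports is also on her menu when she is
sincere, and is then at least as near to her.
\myqed

The third tool is {\em filling}. Suppose the facilities are located and some
agents are assigned within the capacities, all without looking at the reports
of the remaining agents. In a fixed order, each remaining agent takes her
preferred facility if it has room, and the other facility if not. This is
feasible, and is strategy proof for these agents. The {\em demand} for a
facility is the number of agents already assigned to it plus the number of
remaining agents who prefer it. At most one facility has a demand above its
capacity, and filling displaces exactly this excess.

\section{Anonymous Mechanisms}

We first recall the guarantees that we will improve upon. With $2k$ agents
and two facilities of capacity $k\geq 2$, the {\sc InnerPoint} mechanism uses
the two middle reports and has ratio $k-1$ \cite{aziz}. This is optimal among
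anonymous mechanisms (Theorem 7 in \cite{awz}). For
$c\geq\lfloor n/2\rfloor$, the {\sc ExtendedInnerGap} mechanism uses the $r$th
report from each end and has ratio $\max(r,C/r)-1$ \cite{awz}. For other
capacities, the only bound we know of is the ratio of $3n/2$ for the
{\sc ExtendedEndPoint} mechanism \cite{aziz}. We do not rely on it, as that
mechanism can be manipulated when the capacities differ.

\begin{example}
Take capacities 3 and 1, and agents at 0, 9, 16 and 20. Two agents are nearer
each end, so {\sc ExtendedEndPoint} puts the large facility at 0 and serves the
last agent at $2\cdot16-0=32$. If she reports 17, three agents are nearer the
right end. The large facility then serves her at 17.
\end{example}

Theorem 6 in \cite{walsh} asserts the lower bound of $k-1$ without assuming
anonymity. Its proof moves a group of co-located agents as one, on the grounds
that strategy proofness prevents any member of such a group from gaining by a
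joint misreport. This holds without capacities, where co-located agents always
have equal cost. It fails when the mechanism assigns the agents. For instance,
fix facilities of capacity 1 at 0 and 1 and assign two agents by filling. If
both are at 0 and both report 1, the second agent gains. Our mechanisms use
exactly this freedom to treat co-located agents differently.

\section{Two Identical Facilities}

The {\sc Buffer} mechanism has an integer parameter $h$ with
$3\leq h\leq r/7$. Before seeing any report, we divide the agents into a
{\em buffer} of $r-2h$ agents and a {\em committee} of $N=C+2h$ agents. Note
that $N\geq r+2h\geq 9h$. Within the committee we fix two disjoint ordered
lists $A$ and $B$, each of $2h$ agents.

The facilities are located at $a$, the $h$th committee report from the left,
and $b$, the $h$th from the right. An agent prefers $a$ if her report is at
most $\mu=(a+b)/2$, and otherwise prefers $b$. We say that $b$ is
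{\em covered} if at least $2h$ committee agents outside $A$ prefer $b$.
Likewise, $a$ is covered if at least $2h$ committee agents outside $B$ prefer
$a$.

The $t$th agent of $B$ is {\em free} if, whatever she reports, the resulting
profile satisfies one of the following.
\begin{enumerate}
\item[(i)] The site $b$ is covered.
\item[(ii)] At least $2h-t+1$ committee agents other than the first $t$ of
$B$ prefer $b$. In addition, $a$ is covered, and remains so if any one report
is changed.
\end{enumerate}
Otherwise she is {\em bound} to $b$. Agents of $A$ are free or bound to $a$ by
the mirror image of this rule. All other committee agents are free. A free
agent is sent to the site she prefers, and a bound agent to the site to which
she is bound. Finally, the buffer is assigned by filling.

\begin{theorem}\label{sp}
{\sc Buffer} sends between $2h$ and $C$ committee agents to each site. With
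two facilities of capacity $C$, it is feasible and strategy proof.
\end{theorem}
\myproof
Consider $b$. There are three cases. In the first, $b$ is covered. The $2h$
agents who cover it are not bound to $a$, so they are sent to $b$. In the
second, all of $B$ is bound and so is sent to $b$. In the third, $b$ is not
covered and some agent of $B$ is free. Let the first such be the $t$th. Then
(ii) holds at the actual profile. Hence $a$ is covered whatever any one agent
reports, and all of $A$ is free. So $b$ receives the first $t-1$ agents of $B$
and at least $2h-t+1$ others. The same holds for $a$, and so neither site
receives more than $N-2h=C$ committee agents.

The sites are safe, and whether an agent is free does not depend on her
report. Proposition~\ref{menu} thus applies to the committee. Nothing before
the filling depends on the buffer's reports.
\myqed

\section{Welfare Bounds}

Let $T_a$ and $T_b$ be the left and right blocks. Let $\Delta$ be the most
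that $\mu$ can move when two reports are changed. An agent is a {\em stray} if
she is in $T_a$ and right of $\mu-\Delta$, or in $T_b$ and left of
$\mu+\Delta$. Otherwise she is {\em loyal}. A loyal agent prefers the site of
her own block, even after two other agents change their reports. Let $f_a$ and
$f_b$ count the strays in the two blocks, and let $f=f_a+f_b$. The next
proposition concerns only the sites and the committee's assignment, and does
not need $c=C$.

\begin{proposition}\label{strays}
\begin{enumerate}
\item Serving $T_a$ from $a$ and $T_b$ from $b$ costs at most $(C/h-1)V$.
\item $\min(f,h)\,(b-a)\leq\bigl(2+\frac{h}{h-2}\bigr)V$.
\item If some agent is bound to a site $p$, then $T_p$ has at most $4h$ loyal
committee agents.
\item If $f<h$, then at most $f$ committee agents are displaced, and the
demand for each site $p$ is at most $|T_p|+f$.
\end{enumerate}
\end{proposition}
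\myproof
Each block has at least $r$ agents, so at least $2h$ committee agents. Let
$x_1\leq\dots\leq x_{2h}$ be the leftmost committee agents of $T_a$. Then
$a=x_h$. Part 1 follows from Proposition~\ref{quantile}, applied to each
block with $t=h$.

For part 2, let $V_a$ be the optimal solution's cost on $T_a$. Two agents in
the same block together pay at least the distance between them. Changing two
reports leaves $a$ in $[x_{h-2},x_{h+2}]$. Pairing $x_i$ with $x_{2h+1-i}$ for
$i\leq h-2$ shows that this interval has length at most $V_a/(h-2)$. With the
same bound for $b$, we get $\Delta\leq V/(2(h-2))$. Let
$\delta=(b-a)/2-\Delta$. If $\delta>0$, each stray of $T_a$ is at least
$\delta$ to the right of $a$. Pairing these strays with $x_1,\dots,x_h$ gives
$\min(f_a,h)\delta\leq V_a$. Adding the same bound for $T_b$ gives
$\min(f,h)\delta\leq V$, which is trivial if $\delta\leq0$. Part 2 follows.

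For part 3, suppose the $t$th agent of $B$ is bound. Both (i) and (ii) fail
for some report of hers. As $b$ is not covered there, fewer than $2h$ loyal
committee agents of $T_b$, apart from her, lie outside $A$. So there are at
most $4h$ in all.

For part 4, take her to be the last bound agent of $B$, and keep the same
report. Suppose $a$ were not covered after at most one further change. By the
same count, $T_a$ would also have at most $4h$ loyal committee agents. This
gives $N\leq 8h+f<9h$, a contradiction. So it is the first clause of (ii) that
fails. Hence at most $2h-t$ loyal committee agents of $T_b$ lie outside the
first $t$ agents of $B$. But $T_b$ has at least $2h-f_b$ loyal committee
agents. Thus all but at most $f_b$ of the agents bound to $b$ are loyal
members of $T_b$, and these are not displaced. The same holds for $a$. Finally,
an agent outside $T_a$ who counts towards the demand for $a$ is either one of
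the $f_b$ strays of $T_b$, or one of at most $f_a$ agents of $T_b$ bound to
$a$. The demand for $b$ is symmetric.
\myqed

\begin{theorem}\label{identical}
With two facilities of capacity $C$, the ratio of {\sc Buffer} is at most
\begin{equation}\label{ratio}
\frac{C}{h}-1+\Bigl(\frac{r}{h}+2\Bigr)\Bigl(2+\frac{h}{h-2}\Bigr).
\end{equation}
In particular, for $2k$ agents on a line and two facilities of capacity $k$,
there is a deterministic and strategy proof mechanism with ratio at most 42.
\end{theorem}
\myproof
If $f<h$, Proposition~\ref{strays}(4) shows that at most $f$ committee agents
and $f$ buffer agents are displaced. If $f\geq h$, we note that only the $r+2h$
agents in $A$, $B$ and the buffer can be displaced. Either way, at most
$(r/h+2)\min(f,h)$ agents are displaced. Each pays at most $b-a$ extra, so
parts 1 and 2 give (\ref{ratio}).

Now let $C=r=k$. For $k\geq42$, take $h=\lfloor k/7\rfloor$. Then $h\geq6$ and
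$k/h\leq 8$, so (\ref{ratio}) is at most $7+10\cdot3.5=42$. For smaller $k$,
use {\sc InnerPoint}.
\myqed

The bound (\ref{ratio}) tends to 33 as $k$ grows. For $k>3$, no deterministic
and strategy proof mechanism has a ratio below 3 (Theorem 6 in \cite{awz}).
The best ratio therefore lies between 3 and 42, while the best anonymous ratio
is $k-1$. The linear loss in this setting is due to anonymity, and not to
strategy proofness or determinism.

\section{Spare Capacity}

The same mechanism copes with spare capacity, and with unequal facilities
provided that each can serve half of the agents.

\begin{theorem}\label{spare}
If $c\geq\lfloor n/2\rfloor$ and $r\geq21$, there is a deterministic and
strategy proof mechanism with ratio at most $9C/r+54$.
\end{theorem}
\myproof
Run {\sc Buffer} with $h=\lfloor r/7\rfloor$ as if both capacities were $C$.
Put the smaller facility at a site that receives at most $\lfloor n/2\rfloor$
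agents. This changes no agent's cost. As $h\geq3$ and $r/h\leq9$, the bound
follows from (\ref{ratio}).
\myqed

We contrast this with the ratio $\max(r,C/r)-1$ of {\sc ExtendedInnerGap},
which is never below about $\sqrt n$. For $r\geq21$ and $n$ large,
Theorem~\ref{spare} also refutes the lower bound of $n-r-1$ stated in Theorem
9 of \cite{walsh}.

\section{Unequal Capacity}

When $g\geq2$ there is a new difficulty. The mechanism must decide on which
side to put the smaller facility. Many agents care about this decision, and
they may be able to influence it. We nevertheless obtain the same guarantee up
to a constant factor, and it does not depend on the larger capacity.

\begin{theorem}\label{main}
For $n$ agents on a line and two facilities with any capacities
$c\leq C\leq n-1$, where $c+C\geq n$, there is a deterministic and strategy
proof mechanism with ratio $O(c/r)$, where $r=n-C$. With no spare capacity,
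the ratio is $O(1)$.
\end{theorem}

For large $n$, this refutes the lower bound of $C-1$ stated in Theorem 11 of
\cite{walsh}. Theorem~\ref{small} below proves it for $r<10^4$. For
$r\geq10^4$, we set $h=\lfloor r/100\rfloor$ for the rest of the paper, so
that $h\geq100$ and $c\geq100h$. There are then three cases. If $g\leq1$, then
$C\leq2c$ and Theorem~\ref{spare} applies. Theorem~\ref{similar} deals with
$2\leq g\leq r-5h$, and Theorem~\ref{dissimilar} with $g>r-5h$. We make no
attempt to optimize constants.

\subsection{A Simple Mechanism}

\begin{theorem}\label{small}
For any two capacities, there is a deterministic and strategy proof mechanism
with ratio $O(c)$.
\end{theorem}
\myproof
If $g\leq0$, use {\sc ExtendedInnerGap}, whose ratio is at most $n\leq2c$.
Otherwise we adapt the doubling rule of \cite{lu,ft}. Sort the reports as
$x_1\leq\dots\leq x_n$. Put the large facility at $y=x_{\lceil n/2\rceil}$, and
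let $L=y-x_r$ and $R=x_{n+1-r}-y$. If $R>L$, put the small facility at
\[ y+\max\bigl(R,\;2L,\;2(x_{n-c}-y)\bigr). \]
It serves the $r$ rightmost agents, and every agent strictly nearer to it than
to $y$. These are among the $c$ rightmost agents. The maximum is at most $2R$,
so everyone is served by a nearest facility. If $L>R$, use the mirror image of
this rule. If $L=R$, put both facilities at $y$.

For strategy proofness, take $y=0$ and consider an agent at $x>0$. Agents on
the left are symmetric, and those at 0 pay nothing. If she reports a point
left of 0, she is served left of 0, which does not help. A positive report
leaves $y$ and $L$ unchanged. Let $P\geq0$ be the $c$th rightmost of the other
reports. She can be served away from 0 only at $\max(R',2L,2P)$, where $R'>L$
is the value of $R$ after her report. If $x\leq\max(L,P)$, this is no better
than 0. Otherwise, being sincere gives $R\geq\min(x,R')>L$ and puts the small
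facility at $\max(R,2L,2P)$. This is the projection of $x$ onto an interval
containing $\max(R',2L,2P)$, so it is at least as good.

For the ratio, say the smaller block is on the right. The larger block has at
least $(g+1)/2$ agents on each side of $y$. By Proposition~\ref{quantile},
serving it from $y$ costs $O(c)V$. Each block has diameter at most $V$, so $L$
and $x_{n-c}-y$ are at most $V$. Hence some facility is within $2V$ of
$x_{n+1-r}$, and the smaller block pays at most $3cV$.
\myqed

\subsection{Similar Capacities}

Suppose $2\leq g\leq r-5h$. We keep the sites, committee and bound agents of
{\sc Buffer}, and add a vote on which site gets the small facility. Now
$N=n-r+2h\leq 2c-3h$. Let $E=\lfloor g/1000\rfloor\leq h/10$. Order the
committee with $A$ and $B$ first. All but the last $E$ agents of the buffer
are {\em voters}.

A committee agent is {\em surplus} at a site $p$ if both of the following
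hold.
\begin{enumerate}
\item[(S1)] Whatever she reports, the number of committee agents preferring
$p$ differs from $c$ by less than $E$.
\item[(S2)] For some report of hers, at least $c$ earlier committee agents
prefer $p$.
\end{enumerate}
A surplus agent is not in $A$ or $B$. To {\em bar} her is to send her to the
other site. Let $\lambda_a$ and $\lambda_b$ be the numbers of committee agents
that the sites would receive if all surplus agents were barred. A site $p$ is
{\em admissible} if $\lambda_p\leq c$. This depends only on the committee's
reports. Some site is admissible since $N\leq2c$. The mechanism has four
steps.
\begin{enumerate}
\item The small facility goes to an admissible site. If both are admissible,
it goes to the one preferred by fewer of the committee agents and voters (to
$a$ in a tie).
\item The committee is assigned as in {\sc Buffer}, with one exception. An
agent surplus at $p$ is barred if, for some report of hers, step 1 puts the
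small facility at $p$.
\item A site $p$ is {\em closed} to a voter if there is a report of hers at
which she prefers $p$, and at which the committee agents sent to $p$ together
with the earlier voters preferring $p$ number at least the capacity at $p$.
Her menu consists of the sites not closed to her.
\item The last $E$ agents are assigned by filling.
\end{enumerate}

\begin{theorem}\label{similar}
If $r\geq10^4$ and $2\leq g\leq r-5h$, this mechanism is feasible and strategy
proof, and has ratio $O(c/r)$.
\end{theorem}
\myproof
{\em The committee.} By (S1) and $N<2c-2E$, there cannot be surplus agents at
both sites. Say they are at $a$. Let the first of them report so as to make
$\mu$ as large as possible. Then at least $c$ earlier agents prefer $a$, and
every later agent who preferred $a$ still does. By (S1), there are fewer than
$E$ such later agents. So barring moves at most $E$ agents, all in one
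direction. The site $a$ keeps at least $c-E-2h-E\geq2h$ committee agents, so
neither site gets more than $C$. All agents surplus at the small facility's
site $p$ are barred, so $p$ gets at most $\lambda_p\leq c$.

{\em The voters.} Suppose $a$ is closed to voter $i$ and $b$ is closed to voter
$j$, where either $i=j$, or $i$ prefers $a$ and $j$ prefers $b$. Consider the
two profiles that witness this. If $i\neq j$, both have the actual votes. If
$i=j$, note that voting for a site cannot move the small facility to it. In
both cases, the two capacities in question sum to at least $c+C\geq n$.
Voters affect the committee only through barring, so the two committee counts
sum to at most $N+E$. The two sets of earlier voters are disjoint and omit the
later of $i$ and $j$. The counts therefore total at most
$N+E+(n-N-E-1)<n$, a contradiction.

Hence no menu is empty, and at most one site turns away voters who prefer it.
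If none does, the capacities are respected. Suppose $a$ does, and let $\kappa$
be its capacity. Every voter sent to $a$ prefers it and finds room there. When
the first voter is turned away, $a$ already holds at least $\kappa-E$ agents.
So after step 3, $b$ holds at most $(n-E)-(\kappa-E)=n-\kappa$ agents, which is
within its capacity. The mechanism is thus feasible. No menu depends on the
agent's own report, so Proposition~\ref{menu} gives strategy proofness.

{\em The ratio.} As $C\leq n\leq3c$, by Proposition~\ref{strays} it is enough
to show that $O(\min(f,h))$ agents are displaced. At most $r+2h+E=O(h)$ ever
are, so suppose $f<h$. Then at most $f$ bound agents are displaced. We measure
demand after step 2. There are two cases.

In the first case, $f\geq\max(1,E-1)$, so $E$ and $g$ are $O(f)$. The demand
for the large facility is at most $C+f+E$. If the small facility was placed by
the vote, its demand is at most $n/2+f+2E$. If the other site was not
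admissible, that site holds more than $c-E$ committee agents, and the small
facility's demand is below $n-c+E=c+g+E$. So each demand exceeds its capacity
by $O(f)$. A voter is turned away only if the committee agents at her site and
the earlier voters preferring it come within $E$ of its capacity. Hence $O(f)$
agents are displaced.

In the second case, $f=0$ or $f\leq E-2$. Say $T_a$ is the smaller block. Then
$b$ has at least $g-2f-E>0$ more votes than $a$. If $E\geq1$, this margin is
more than 4, so $b$ keeps its lead when any two reports change. We claim that
$a$ is admissible. First note that, at any profile,
\begin{equation}\label{adm}
\text{if more than $c-E$ committee agents prefer $b$, then $a$ is admissible,}
\end{equation}
since then $\lambda_a\leq(N-c+E)+2h+E\leq c$. So we may suppose that nobody is
surplus at $b$. If someone is bound to $a$, Proposition~\ref{strays}(3) gives
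$\lambda_a\leq4h+f+2h\leq c$. So we may suppose that nobody is bound to $a$, and
that more than $c$ committee agents prefer $a$. Then $1\leq f\leq E-2$. After
any one report changes, between $c-f$ and $c+f+1$ committee agents prefer $a$.
Thus (S1) holds for everyone, and all but the first $c$ agents preferring $a$
are surplus. This proves the claim.

The small facility is therefore at $a$, and all agents surplus at $a$ are
barred. By (\ref{adm}) and the margin, no agent surplus at $b$ is barred. Both
facts about barring persist when one voter changes her report. So steps 3 and
4 coincide with filling. Let $U$ consist of $T_a$ and the strays, so that
$|U|\leq c+f$. An agent displaced by barring is in $U$, and by (S2) she follows
at least $c$ other members of $U$. There are at most $f$ such agents. Demand
then exceeds capacity by at most $2f$, and at most $4f$ agents are displaced in
all.
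\myqed

\subsection{Dissimilar Capacities}

Suppose $g>r-5h$. We now keep the large facility at a median, and let the small
one move to either side of it. Let $q=16h$. The committee consists of an
ordered list $S$ of $q$ agents and a disjoint ordered list $K$ of $n-r$ agents.
The other $r-q$ agents form the buffer. Note that $|K|=2c+g-r>2c-5h$. Let
$\ell=\lfloor|K|/2\rfloor-4h\geq c-7h$.

\paragraph{Locations.}
Among the reports of $K$, let $a$ and $u$ be the $h$th and $\ell$th from the
left, and let $b$ and $v$ be the $h$th and $\ell$th from the right. Thus
$a\leq u\leq v\leq b$. Let $m$ be the $8h$th report of $S$ from the left, and
put
\[ y=\mathrm{median}(u,m,v),\qquad \alpha=\min(a,m),\qquad \beta=\max(b,m). \]
Let $D=b-a$. A point is {\em low} if it is less than $a+D/4$, and {\em high} if
it is greater than $b-D/4$. Define
\[
Z=\begin{cases}
(-\infty,a-4D]\cup[b,\infty) & \text{if $u$ is low and $v$ is not high,}\\
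(-\infty,a]\cup[b+4D,\infty) & \text{if $v$ is high and $u$ is not low,}\\
(-\infty,a-2D]\cup[u,v]\cup[b+2D,\infty) & \text{otherwise.}
\end{cases}
\]
Let $w$ be the point of $Z$ nearest to $m$, taking the left one in a tie. The
large facility is located at $y$, and the small facility at
\[
z=\begin{cases}
\beta & \text{if $w=y$, $y$ is low and $v$ is high,}\\
\alpha & \text{if $w=y$, $y$ is high and $u$ is low,}\\
w & \text{otherwise.}
\end{cases}
\]
The sites $y$, $\alpha$ and $\beta$ are safe for everyone. The site $w$ is safe
for agents of $S$. Indeed, $Z$ depends only on $K$, and an agent of $S$ can only
move $m$ away from herself. Any new value of $w$ is no nearer than the old one
to the original $m$, and so no nearer to her. The site $z$ is not safe, which
is why we need the following menus.

\paragraph{Assignment.}
An agent {\em wants} a site if her report is strictly nearer to it than to $y$.
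She prefers $z$ to $y$ only if she wants it. A site $p\in\{\alpha,\beta\}$ is
{\em open} to a committee agent if $z=p$ at every report of hers at which she
wants $p$. It is {\em promised} to an agent of $K$ if it is open to her and, at
each such report, fewer than $c-q$ earlier agents of $K$ want it.
\begin{enumerate}
\item The $t$th agent of $S$ is {\em free} if, whatever she reports, either
$w=y$ or there are at least $q-t+1$ agents of the following two kinds: later
agents of $S$ who want $z$, and agents of $K$ who want a site promised to them.
A free agent's menu consists of $y$, $w$ and the sites open to her. Otherwise
she is {\em bound}, and her menu is just $w$.
\item The menu of an agent of $K$ contains $y$. It also contains each site $p$
open to her such that, at every report at which she wants $p$, the earlier
agents of $K$ who want $p$ and the agents of $S$ sent to $z$ together number
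fewer than $c$.
\item Each committee agent is sent to a nearest site on her menu, with ties
going to $y$. The buffer is then assigned by filling.
\end{enumerate}
A promised site is always on the menu. If $z=y$, everyone is served at this
point and we divide the agents between the two facilities in any feasible way.

\begin{proposition}\label{feasible}
If $r\geq10^4$ and $g>r-5h$, this mechanism is feasible and strategy proof.
\end{proposition}
\myproof
Everyone is sent to $y$ or $z$, since $w\in\{y,z\}$ and a wanted open site
equals $z$. Strategy proofness follows from Proposition~\ref{menu}. Suppose
$z\neq y$. By step 2, applied to the last agent of $K$ sent to $z$ if there is
one, at most $c$ committee agents go to $z$. The committee has $C+q$ agents, so
it remains to show that at least $q$ go to $z$.

First suppose $z=w$. If all of $S$ is bound, we are done. Otherwise let the
first free agent be the $t$th. The $t-1$ agents before her go to $z$, as do the
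$q-t+1$ agents counted in step 1.

Now suppose $z\neq w$. By symmetry, $w=y$, $y$ is low, $v$ is high and
$z=\beta$. Then $m\leq y$, so $\beta=b$. Also $m\geq a-D$, since otherwise $m$
would be nearer to $a-2D$ than to $u$. Let $J$ be the agents of $K$ ranked $h+1$
to $\ell$ from the right. They lie in $[v,b]$, so they want $\beta$. We show
that $\beta$ is promised to the $q$ earliest of them.

Let an agent of $J$ make a report at which she wants $\beta$. It is strictly
right of $u$, as otherwise it would be left of the new $y$. So $a$ and $u$ do not
change, $b$ and $D$ do not decrease, and $v$ and $y$ do not increase. Hence $u$,
$m$ and $y$ remain low, and $m\geq a-D$ still holds. If $v$ is still high, then
still $w=y$, since $a-2D$ has not moved right. If $v$ is no longer high, then
$m$ is nearer to $b$ than to $a-4D$, so $w=b=\beta$. In both cases $z=\beta$, so
$\beta$ is open to her. The agents of $K$ who want $\beta$ are strictly right of
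$u$. At most $h+(|K|-2\ell)\leq9h+1$ of them are outside $J$. As
$q+9h+1<c-q$, the claim follows.
\myqed

\begin{theorem}\label{dissimilar}
If $r\geq10^4$ and $g>r-5h$, this mechanism has ratio $O(c/r)$.
\end{theorem}
\myproof
Let $T_1$ be the smaller block and $T_2$ the larger, served in the optimal
solution from $o_1$ and $o_2$. Say $T_1$ is on the right, and let
$d=o_1-o_2\geq0$. The other case is symmetric. We begin with two counts that
hold at every profile.

First, let $\tau=(g-r+7h)/2>h$. There are at least $\ell\geq\tau$ reports left
of $y$. If $y=u$, there are at least $|K|-\ell$ reports right of $y$. Otherwise
$y\leq\min(m,v)$ and there are at least $\ell+8h$. Both numbers are at least
$|K|/2+4h-1\geq c+\tau$. Second, at least $h$ reports are right of $\beta$, and
fewer than $9h$ committee reports are strictly right of it. On the other hand,
$T_1$ contains at least $q=16h$ committee agents.

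So $T_2$ has at least $\tau$ agents on each side of $y$, and $T_1$ has at least
$h$ on each side of $\beta$. As $n/\tau\leq2+3c/h$,
Proposition~\ref{quantile} shows that
\begin{equation}\label{base}
\text{serving $T_2$ from $y$ and $T_1$ from $\beta$ costs $O(c/r)V$.}
\end{equation}

Each of $a$, $b$, $m$ and $y$ has at least $h$ agents on either side, and so lies
in $[o_2-V/h,\,o_1+V/h]$. Also $|w-m|\leq5D$. Hence $|z-y|$ and $|\beta-y|$ are
$O(d+V/h)$. By (\ref{base}), serving everyone from $y$ and then moving at most
$c$ agents to $z$ costs $O(c/r)V+O(cd)$. This proves the theorem when
$V\geq hd/1000$. From now on, suppose $V<hd/1000$.

Say two points are {\em near} if they are within $d/100$. In this proof, a
{\em stray} is an agent who is not near her optimal facility. The number $f$ of
strays is at most $100V/d<h/10$. Consider any profile obtained by changing at
most three reports. An agent is {\em settled} there if she is not a stray and
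her report is unchanged. Fewer than $h/5$ agents are unsettled. By the counts
above, $y$ is near $o_2$ and $\beta$ is near $o_1$. Both $a$ and $m$ have a
settled agent to their left, so they are at least $o_2-d/100$. In particular,
$a$ is near $o_2$.

We claim that $z=\beta$ at every such profile. There are three cases. In the
first, $m\geq b$ and $D\leq d/10$. Then $m=\beta\geq a+5D=b+4D$, so
$z=w=m$. In the second, $m\geq b$ and $D>d/10$. Then $v=y$, so $u$ and $v$ are
low, and again $z=w=m=\beta$. In the third, $m<b$. Then $b=\beta$ and
$D\geq0.98d$, so $u$ and $y$ are low, and $m\geq a-d/50$. If $v$ is not high,
then $z=w=b$. If $v$ is high, then $m\leq y$, so $w=y$ and $z=\beta$. This
proves the claim. Note that $w\neq z$ only in this last situation. There, at
least $\ell$ agents of $K$ are high, so $T_1$ has at least $\ell-h/5>c/2$
committee agents.

It follows that a settled agent wants $z$ exactly when she is in $T_1$. Also,
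$\beta$ is open to every committee agent after at most two changes. We now show
that at most $f$ committee agents are displaced.

Suppose $T_1$ has at most $c/2$ committee agents. Then $w=z$ at all the profiles
considered, and at most $c/2+h/5<c-q$ agents of $K$ want $\beta$. So after at
most one change, $\beta$ is promised to all of $K$. Only bound agents can be
displaced. Let the last be the $t$th of $S$. For some report of hers, step 1
counts at most $q-t$ agents. It counts every committee agent of $T_1$ who is
neither a stray nor among the first $t$ of $S$. As $T_1$ has at least $q$
committee agents, all but $f$ of the first $t$ of $S$ are members of $T_1$ who
are not strays. These agents are not displaced.

Suppose instead that $T_1$ has more than $c/2$ committee agents. After at most
two changes, the $q$ earliest settled agents of $K\cap T_1$ want $\beta$. It is
promised to them, since $q+h/5<c-q$. So after at most one change, every agent
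of $S$ is free, and goes to $z$ exactly when she wants it. Let $U$ consist of
$T_1$ and the strays, so that $|U|\leq c+f$. A displaced agent of $K$ is in $U$.
By step 2, at least $c$ members of $U$ are in $S$ or before her in $K$. So there
are at most $f$ such agents.

The demand for each facility thus exceeds the size of its block by at most $2f$,
and filling displaces at most $2f$ more agents. Displacement adds at most
$3f(\beta-y)\leq306V$ to the cost in (\ref{base}).
\myqed

This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

We have shown that tight capacity limits change the order of growth of the
best welfare guarantee for two facilities on a line. Without capacities, a
deterministic and strategy proof mechanism has a ratio linear in the number of
agents. With no spare capacity, a constant ratio is possible for every pair of
capacities. With spare capacity $s$ less than the smaller capacity $c$, the
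ratio is $O(c/(c-s))$. The price is anonymity. If the agents' roles are drawn
by lot before they report, we recover equal treatment in expectation, and both
strategy proofness and the welfare guarantee hold for every draw.

Several questions remain. For identical facilities with no spare capacity,
where between 3 and 42 does the best ratio lie? Our bound grows to be linear in
$c$ as the spare capacity approaches $c$. Is this necessary? The known lower
bounds for uncapacitated facilities do not settle this, as they let each agent
choose her facility. Finally, can the ratio be made independent of $n$ with
three or more identical facilities and no spare capacity? Our method does not
extend directly, since a fixed buffer may lie far from the two facilities
whose loads need to be balanced.

\begin{thebibliography}{99}

\bibitem{awz} G. Auricchio, Z. Wang and J. Zhang.
Facility location problems with capacity constraints: two facilities and
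beyond. In {\em Proc.\ IJCAI}, 2651--2659, 2024. Theorem numbers refer to
arXiv:2404.13566.

\bibitem{aziz} H. Aziz, H. Chan, B. E. Lee, B. Li and T. Walsh.
Facility location problem with capacity constraints: algorithmic and mechanism
design perspectives. In {\em Proc.\ AAAI}, 2020. arXiv:1911.09813.

\bibitem{cara} I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen,
K. A. Hansen and Z. Tan. Truthful facility assignment with resource
augmentation: an exact analysis of serial dictatorship. In {\em Proc.\ WINE},
2016.

\bibitem{faltings} B. Faltings. A budget-balanced, incentive-compatible scheme
for social choice. In {\em Agent-Mediated Electronic Commerce VI}, 2004.

\bibitem{ft} D. Fotakis and C. Tzamos. On the power of deterministic mechanisms
for facility location games. {\em ACM Transactions on Economics and
Computation} 2(4), 2014.

\bibitem{fhp} E. J. Fullerton, Z. Hu and C. G. Plaxton. Constant-approximate and
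constant-strategyproof two-facility location. arXiv:2507.04485, 2025.

\bibitem{lu} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal
strategy-proof mechanisms for two-facility games. In {\em Proc.\ EC}, 2010.

\bibitem{moulin} H. Moulin. On strategy-proofness and single peakedness.
{\em Public Choice} 35, 437--455, 1980.

\bibitem{pt} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design
without money. {\em ACM Transactions on Economics and Computation} 1(4), 2013.

\bibitem{sui} X. Sui, C. Boutilier and T. Sandholm. Analysis and optimization of
multi-dimensional percentile mechanisms. In {\em Proc.\ IJCAI}, 2013.

\bibitem{walsh} T. Walsh. Strategy proof mechanisms for facility location with
capacity limits. arXiv:2009.07986, 2020. We refer throughout to this version,
and not to the paper of the same title in {\em Proc.\ IJCAI}, 2022.

\end{thebibliography}
\end{document}
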